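# Fitzpatrick sets of finite monotone operators: bounds, examples, and a jump in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitzpatrick attached to each nonempty monotone set $A\subset\mathbb R^n\times\mathbb R^n$ a convex function $F_A$ and, through it, a monotone extension $G_{F_A}$. Earlier work asks when this extension adds nothing. We ask how much it can add to a set of $N$ points.

The largest possible number of connected components of $G_{F_A}$ is $2N-1$ when $n=1$, and $6N-13$ when $n=2$ and $N\ge4$. For each fixed $n\ge3$ it has order $N^n$. All lower bounds are obtained with $G_{F_A}$ finite. For $n\ge3$ they are obtained by sampling gradients of smooth convex functions whose Hessians are arbitrarily close to the identity. The proofs work in finite-dimensional nondegenerate quadratic spaces, and they show that the jump is caused by the third positive square of the form.

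**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 05C10, 52A41, 52B05.

**Keywords:** Fitzpatrick function, Fitzpatrick set, Gabriel graph, monotone set, upper bound theorem.

## 1 Introduction

In what follows, $X$ is a Euclidean space of dimension $n\ge1$, identified with its dual $X^*$, and $p(x,x^*)=\langle x|x^*\rangle$. A set $A\subset X\times X^*$ is *monotone* if $p(a-b)\ge0$ for all $a,b\in A$. It is *strictly monotone* if $p(a-b)>0$ whenever $a\ne b$. We study the following two constructions of Fitzpatrick [7].

**Definition 1.1** Let $A$ be nonempty and monotone. Its *Fitzpatrick function* is
$$F_A(x,x^*)=\sup_{(y,y^*)\in A}\big(\langle x|y^*\rangle+\langle y|x^*\rangle-\langle y|y^*\rangle\big),\tag{1.1}$$
and the *Fitzpatrick set* of this function is
$$G_{F_A}=\{(x,x^*)\mid (x^*,x)\in\partial F_A(x,x^*)\}.\tag{1.2}$$

The set $G_{F_A}$ is a monotone extension of $A$ that involves no choices, and [7, Problem 5.2] asks when it equals $A$. Bauschke, McLaren and Sendov proved that for $n=1$ this happens exactly when $A$ is closed and connected [3, Corollary 8.7]. They also gave a sufficient condition for general $n$. García Ramos, Martínez-Legaz and Simons [8] studied the same problem for abstract quadratic forms.

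Our starting point is the proof of [3, Theorem 8.6], which shows that on the real line $G_{F_A}$ contains the midpoint of each gap of $A$. In every dimension, a generic finite strictly monotone set likewise gains finitely many points (Proposition 2.5). *How many can it gain?*

To include the degenerate cases, let $c(A)$ be the number of connected components of $G_{F_A}$. Let $g_n(N)$ be the maximum of $c(A)$ over monotone sets with $N$ points. We prove that
$$g_1(N)=2N-1,\qquad\qquad g_2(N)=6N-13\quad(N\ge4),\tag{1.3}$$
$$\big(\lfloor N/n\rfloor-1\big)^n\le g_n(N)\le4^{n+1}\binom Nn\qquad(n\ge3,\ N\ge2n).\tag{1.4}$$
The growth exponents for $n=1,2,3,4,5,\dots$ are therefore $1,1,3,4,5,\dots$.

The closest earlier results concern subsets of the graph of the identity. There, $G_{F_A}$ corresponds to the set of critical points of the Euclidean distance function of a finite subset of $X$. The largest number of such points has order $N^{\lceil n/2\rceil}$, the lower bound being a consequence of the constructions of Edelsbrunner and Pach [6]. For $n\ge3$, we shall see that arbitrarily small nonlinear perturbations of the identity raise the exponent to $n$.

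We borrow three ideas. The reading of $F_A$ in terms of nearest points for an indefinite form appears in Kramkov and Sîrbu [9]. Our planar argument is modelled on the planarity of Euclidean Gabriel graphs; see Matula and Sokal [10]. Our construction for $n\ge3$ starts from a deformed product in the sense of Amenta and Ziegler [1]; Section 5 gives further credit for it.

Section 2 sets up the framework. Section 3 proves the upper bound in (1.4), and Section 4 proves (1.3). Section 5 contains the construction behind the lower bound in (1.4).

## 2 Auxiliary results

It costs nothing to work in the following setting, which is a finite-dimensional case of that in [8]. Let $Z$ be a real vector space of dimension $d$, let $B$ be a nondegenerate symmetric bilinear form on $Z$, and put $p(z)=B(z,z)$. Fix coordinates in which
$$p(z)=\zeta_1^2+\dots+\zeta_k^2-\zeta_{k+1}^2-\dots-\zeta_d^2,\tag{2.1}$$
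and assume that $k\ge1$. Monotone and strictly monotone sets are defined as before.

For $Z=X\times X^*$, we use the orthonormal coordinates of $\frac12(x+x^*)$ followed by those of $\frac12(x-x^*)$. In this case $k=n$ and $d=2n$.

From now on, $A$ is a monotone subset of $Z$ with $N\ge1$ points. Definition 1.1 becomes
$$F_A(z)=\max_{a\in A}\big(2B(z,a)-p(a)\big),\qquad G_{F_A}=\{z\mid 2B(z,\cdot)\in\partial F_A(z)\}.$$
Set
$$\rho(z)=p(z)-F_A(z)=\min_{a\in A}p(z-a),\qquad \mathcal A(z)=\{a\in A\mid p(z-a)=\rho(z)\}.\tag{2.2}$$
By monotonicity, $\rho(a)=0$ and $a\in\mathcal A(a)$ for every $a\in A$.

**Fact 2.1** *A point $z$ belongs to $G_{F_A}$ if and only if $z\in\operatorname{conv}\mathcal A(z)$. In particular, $A\subset G_{F_A}$.*

*Proof.* The subdifferential of a finite maximum of affine functions is the convex hull of the active gradients, which here are $2B(a,\cdot)$ for $a\in\mathcal A(z)$. Now use that $B$ is nondegenerate. See also [3, Proposition 6.2]. ■

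**Proposition 2.2** *Let $z,w\in G_{F_A}$.*

(i) *$|\rho(z)-\rho(w)|\le p(z-w)$, and $\rho(z)\ge0$.*

(ii) *If $p(z-w)=0$, then $[z,w]\subset G_{F_A}$.*

(iii) *If $\mathcal A(z)=\mathcal A(w)$, then $p(z-w)=0$.*

*Proof.* Write $z=\sum\lambda_aa$ as a convex combination of points of $\mathcal A(z)$. Expanding $p((w-z)+(z-a))$ gives
$$\rho(w)\le\sum\lambda_a\,p(w-a)=p(w-z)+\rho(z).\tag{2.3}$$

(i): The first inequality follows from (2.3) and symmetry. For $w\in\mathcal A(z)$ it reads $|\rho(z)|\le\rho(z)$.

(ii): By (i), $\rho(z)=\rho(w)$, so equality holds in (2.3). Hence every $a$ with $\lambda_a>0$ lies in $S=\mathcal A(z)\cap\mathcal A(w)$. Thus $z\in\operatorname{conv}S$, and similarly $w\in\operatorname{conv}S$. For fixed $a$, the condition $a\in\mathcal A(u)$ is a system of affine inequalities in $u$. Consequently $S\subset\mathcal A(u)$ for all $u\in[z,w]$, and Fact 2.1 applies.

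(iii): The affine function $u\mapsto p(z-u)-p(w-u)$ is constant on $\mathcal A(z)$. It therefore takes the same value at $z$ and at $w$. These values are $-p(z-w)$ and $p(z-w)$. ■

**Corollary 2.3** *If $z$ and $w$ lie in different components of $G_{F_A}$, then $p(z-w)>0$ and $\mathcal A(z)\ne\mathcal A(w)$. If the component of $z$ does not meet $A$, then $\rho(z)>0$ and $|\mathcal A(z)|\ge2$.*

*Proof.* The first statement follows from Proposition 2.2. For the second, apply the first with $w\in\mathcal A(z)$, and use Fact 2.1. ■

Call a family $a_0,\dots,a_j$ *nondegenerate* if its Gram matrix $\big(B(a_i-a_0,a_l-a_0)\big)_{1\le i,l\le j}$ is nonsingular. A single point counts as nondegenerate. The affine hull of such a family contains exactly one point $z=a_0+\sum_l\lambda_l(a_l-a_0)$ at which all the numbers $p(z-a_i)$ agree, because this condition is the linear system
$$2\sum_{l=1}^j\lambda_lB(a_i-a_0,a_l-a_0)=p(a_i-a_0)\qquad(1\le i\le j).\tag{2.4}$$
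We call this point the *centre* of the family.

**Definition 2.4** A point $z\in G_{F_A}$ is *regular* if $\mathcal A(z)$ is nondegenerate and $z$ is a convex combination of $\mathcal A(z)$ with all weights positive.

**Proposition 2.5** *There is a dense open set $\Omega\subset Z^N$ with the following properties.*

(i) *If the points of $A$ form a tuple in $\Omega$, then $G_{F_A}$ is finite.*

(ii) *Suppose that $A$ is strictly monotone and that $G_{F_A}$ has at least $M$ regular points. Then every tuple in $\Omega$ sufficiently close to $A$ forms a strictly monotone set $A'$ such that $G_{F_{A'}}$ is finite and has at least $M$ points.*

*Proof.* Let $\Omega$ consist of the tuples all of whose subfamilies of size at most $d+1$ are nondegenerate. Each Gram determinant involved is a nonzero polynomial, as one sees by taking the origin and some coordinate vectors. So $\Omega$ is open and dense.

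(i): By Fact 2.1 and Carathéodory's theorem, each point of $G_{F_A}$ is the centre of one of these subfamilies.

(ii): Strict monotonicity is an open condition. A regular point $z$ is the centre of $\mathcal A(z)$, and by (2.4) the centre and its weights vary continuously with the family. Under a small perturbation the weights stay positive, and the strict inequalities $p(z-b)>p(z-a)$ for $a\in\mathcal A(z)$ and $b\in A\setminus\mathcal A(z)$ persist. Each regular point thus yields a nearby point of $G_{F_{A'}}$. Finiteness follows from (i). ■

For any $a,b,c\in Z$, the midpoint $z=\frac12(a+b)$ satisfies
$$p(z-c)-p(z-a)=B(a-c,b-c)=\tfrac12\big(p(a-c)+p(b-c)-p(a-b)\big).\tag{2.5}$$

**Proposition 2.6** *If $A$ is strictly monotone, then $G_{F_A}$ has at least $2N-1$ regular points.*

*Proof.* The points of $A$ are regular. Take a spanning tree on $A$ that minimizes the sum of $p(a-b)$ over its edges $ab$. Let $ab$ be an edge and let $c\in A\setminus\{a,b\}$. Replacing $ab$ by a suitable one of $ac$ and $bc$ gives another spanning tree. Hence one of the positive numbers $p(a-c)$ and $p(b-c)$ is at least $p(a-b)$. By (2.5), $\mathcal A(\frac12(a+b))=\{a,b\}$. The $N-1$ edges therefore give $N-1$ further regular points. ■

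## 3 An upper bound in every dimension

**Fact 3.1 (McMullen)** *A convex polytope of dimension $D$ with $V$ vertices has at most $\sum_{i=0}^D2^{D-i}h_i$ nonempty faces, itself included, where*
$$h_i=h_{D-i}=\binom{V-D-1+i}{i}\qquad(0\le i\le D/2).$$

*Proof.* This is the upper bound theorem, summed over the dimensions of the faces. See [11] or [12, Chapter 8]. ■

**Theorem 3.2** *Let $r=\lceil d/2\rceil$ and $N\ge2r$. Then $c(A)\le2^{d+2}\binom Nr$.*

*Proof.* Let $P=\operatorname{conv}\{(a,p(a))\mid a\in A\}\subset Z\times\mathbb R$. For $z\in Z$, the functional $(u,\tau)\mapsto2B(z,u)-\tau$ attains its maximum over $P$ on a face $P_z$, and
$$\mathcal A(z)=\{a\in A\mid(a,p(a))\in P_z\}.$$
By Corollary 2.3, points from different components of $G_{F_A}$ give different faces.

Apply Fact 3.1 with $D\le d+1$ and $V\le N$. An integer $i\le D/2$ satisfies $i\le r$, so $h_i\le\binom Ni\le\binom Nr$. Finally, $\sum_{i=0}^D2^{D-i}<2^{d+2}$. ■

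**Remark 3.3** If $A$ lies in the graph of a linear monotone map on $X$, then $\dim P\le n+1$. The same proof then gives $c(A)=O(N^{\lceil n/2\rceil})$ for fixed $n$.

## 4 The exact answer for one or two positive squares

For $X=\mathbb R^2$, Theorem 3.2 gives a quadratic bound. The true growth is linear because of the next inequality. It shows that the segments joining each $z\in G_{F_A}$ to the points of $\mathcal A(z)$ together form a monotone set.

**Proposition 4.1** *Let $z,w\in G_{F_A}$, $a\in\mathcal A(z)$, $b\in\mathcal A(w)$, and $0\le t\le s\le1$. Put $u=a+s(z-a)$ and $v=b+t(w-b)$. Then*
$$p(u-v)\ge t^2p(z-w)+(s-t)^2\rho(z)\ge0.\tag{4.1}$$

*Proof.* Since $p(z-a)=\rho(z)$ and $p(w-b)=\rho(w)$, expansion gives
$$\begin{aligned}p(u-v)={}&st\,p(z-w)+s(1-t)p(z-b)+(1-s)t\,p(w-a)\\&+(1-s)(1-t)p(a-b)-s(1-s)\rho(z)-t(1-t)\rho(w).\end{aligned}$$
Insert $p(z-b)\ge\rho(z)$, $p(w-a)\ge\rho(w)$ and $p(a-b)\ge0$ to obtain
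$$p(u-v)\ge st\,p(z-w)+(s-t)^2\rho(z)+t(s-t)\big(\rho(z)-\rho(w)\big).$$
Now apply Proposition 2.2(i). ■

Choose one point from each component of $G_{F_A}$ that does not meet $A$, and let $C$ be the set of chosen points. By Corollary 2.3, $C$ is finite, and
$$c(A)\le N+|C|.\tag{4.2}$$
Let $\Gamma$ be the bipartite graph on $A\cup C$ in which each $z\in C$ is adjacent to the points of $\mathcal A(z)$. Let $\pi z=(\zeta_1,\dots,\zeta_k)$, and note that $p$ is negative definite on $\ker\pi$.

**Corollary 4.2** *Placing each vertex $z$ at $\pi z$ and drawing the edges as straight segments embeds $\Gamma$ in $\mathbb R^k$. The drawing lies in $\operatorname{conv}\pi A$.*

*Proof.* If $\pi u=\pi v$ and $p(u-v)\ge0$, then $u=v$. In particular, distinct vertices have distinct images.

Let $u,v$ be as in Proposition 4.1, with $z,w\in C$, and suppose that $\pi u=\pi v$. Then $u=v$. By (4.1) and Corollary 2.3, we have $s=t$, and either $t=0$ or $z=w$. If $t=0$, then $u=a=b$. If $z=w$, then $(1-t)(a-b)=0$, so either $u=z$ or the two edges coincide. Distinct edges therefore meet only at common endpoints.

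Every vertex in $C$ is an endpoint of an edge, so it remains to consider isolated vertices $b\in A$. Taking $w=b$ and $t=0$ in (4.1), we see that $\pi u=\pi b$ forces $s=0$. So $\pi b$ is not interior to an edge. The last assertion follows from Fact 2.1. ■

**Theorem 4.3** *If $k=1$, then $c(A)\le2N-1$. For every $N$, equality holds for some $A$ with $G_{F_A}$ finite.*

*Proof.* Each $z\in C$ has a neighbour on either side of $\pi z$. By Corollary 4.2, the two edges cover a gap between consecutive points of $\pi A$, and this gap contains no other point of $\pi C$. Hence $|C|\le N-1$. For equality, apply Propositions 2.6 and 2.5(ii) to $N$ points on the first coordinate axis. ■

We need the following standard facts; see [5, Section 4.2].

**Fact 4.4** *A simple plane graph with $V\ge3$ vertices can be extended, by adding edges, to a simple plane graph with $3V-6$ edges and $2V-4$ faces, each bounded by a triangle. A simple bipartite planar graph with $V\ge3$ vertices has at most $2V-4$ edges.*

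**Theorem 4.5** *If $k=2$ and $N\ge4$, then $c(A)\le6N-13$.*

*Proof.* Split $C$ into
$$C_2=\{z\in C\mid|\mathcal A(z)|=2\},\qquad C_3=\{z\in C\mid|\mathcal A(z)|\ge3\}.$$
If $z\in C_2$ and $\mathcal A(z)=\{a,b\}$, then $z\in[a,b]$ and $p(z-a)=p(z-b)>0$. So $z$ is the midpoint of $[a,b]$. Merging the two edges at each such $z$, we obtain a simple plane graph $H$ on $A$ with $|C_2|$ straight edges. By (2.5), every edge $ab$ of $H$ satisfies
$$p(a-b)>0\quad\text{and}\quad B(a-c,b-c)>0\ \text{ for all }c\in A\setminus\{a,b\}.\tag{4.3}$$

*Step 1: $|C_3|\le2N-5$.* We may assume that $C_3\ne\emptyset$. The drawing of $\Gamma$ then has a vertex of degree at least three, so it does not lie on a line. Delete $C_2$ from $\Gamma$. Add a vertex outside the polygon $\operatorname{conv}\pi A$, and join it to three corners of the polygon by noncrossing exterior arcs. Fact 4.4 gives
$$3(|C_3|+1)\le2(N+|C_3|+1)-4,$$
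which is the claim.

*Step 2: $|C_2|\le3N-7$.* Suppose that $a_1a_2$ and $a_2a_3$ are edges of $H$, and that $c\in A$ has its image in the interior of the triangle with corners $\pi a_1,\pi a_2,\pi a_3$. There are $\lambda_i>0$ with $\sum\lambda_i(a_i-c)\in\ker\pi$, whence
$$0\ge\sum_i\lambda_i^2p(a_i-c)+2\sum_{i<j}\lambda_i\lambda_jB(a_i-c,a_j-c).$$
By (4.3), this forces
$$B(a_1-c,a_3-c)<0.\tag{4.4}$$
So $a_1a_3$ is not an edge, and no triangle of $H$ encloses a vertex. As $N\ge4$, the outer face of $H$ is not bounded by a triangle. The claim follows from Fact 4.4.

If $|C_2|\le3N-8$, then Step 1 and (4.2) finish the proof.

*Step 3: if $|C_2|=3N-7$, then $|C_3|\le2N-6$.* Now $H$ is a plane triangulation with one edge removed. Since $N\ge4$, it has $2N-6$ triangular faces and one face bounded by a cycle $a_1a_2a_3a_4$. By Step 2, the latter is the outer face. It is the complement of a closed quadrilateral $Q$.

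For $z\in C_3$, the point $\pi z$ and the edges at $z$, apart from their endpoints in $\pi A$, lie in a single face of $H$. If this face is a triangle, then $\mathcal A(z)$ is the set of its corners. By Corollary 2.3, each triangular face contains at most one such point.

Suppose that $\pi z$ lies in the outer face. Then $\mathcal A(z)\subset\{a_1,a_2,a_3,a_4\}$ and $\pi z\in(\operatorname{conv}Q)\setminus Q$. So $Q$ has a reflex corner, say $\pi a_4$, which is interior to the triangle formed by the other three corners. Put $u=a_1-a_4$ and $v=a_3-a_4$. By (4.3) and (4.4),
$$p(u)>0,\qquad p(v)>0,\qquad B(u,v)<0.$$
Near $\pi a_2$, the sets $Q$ and $\operatorname{conv}Q$ coincide. The segment from $\pi z$ to $\pi a_2$ therefore meets $Q$ before its endpoint, so it is not an edge of the drawing. Hence $\mathcal A(z)=\{a_1,a_3,a_4\}$.

Write $z=a_4+\lambda u+\mu v$ with $\lambda,\mu\ge0$ and $\lambda+\mu\le1$. The equalities $p(z-a_1)=p(z-a_4)=p(z-a_3)$ become
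$$(1-2\lambda)p(u)=2\mu B(u,v),\qquad(1-2\mu)p(v)=2\lambda B(u,v).$$
They give $\lambda,\mu\ge\frac12$, and then $\lambda,\mu>\frac12$, a contradiction. So $|C_3|\le2N-6$, and
$$c(A)\le N+(3N-7)+(2N-6)=6N-13.\qquad■$$

**Example 4.6 (two points and a hyperbola)** *Let $k=2$, $d\ge3$ and $N\ge4$. Then there is a strictly monotone set $A$ with $N$ points such that $G_{F_A}$ has exactly $6N-13$ points.*

*Proof.* Work in the first three coordinates, where $p=\zeta_1^2+\zeta_2^2-\zeta_3^2$. Put
$$u_\pm=(\pm2,0,0),\qquad b(\theta)=(0,\sinh\theta,\cosh\theta),\qquad A=\{u_+,u_-,b(1),\dots,b(N-2)\}.$$
We have $p(u_+-u_-)=16$, $p(u_\pm-b(j))=3$ and $p(b(i)-b(j))=2\cosh(i-j)-2$. So $A$ is strictly monotone.

For $z=\lambda u_++\mu b(\theta)$,
$$p(z-u_\pm)-p(z)=4\mp8\lambda,\qquad p(z-b(j))-p(z)=2\mu\cosh(\theta-j)-1.\tag{4.5}$$
Let $\gamma=\cosh1\in\,]1,2[$ and $\lambda_0=(4-\gamma)/(7-\gamma)\in\,]0,1[$. For $1\le j\le N-3$, put
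$$m_j=\tfrac12\big(b(j)+b(j+1)\big)=\cosh(\tfrac12)\,b(j+\tfrac12).$$
Using (4.5) and the reflection $\zeta_1\mapsto-\zeta_1$, we find the following points of $G_{F_A}$.

| $z$ | $\mathcal A(z)$ | number |
|---|---|---|
| $a\in A$ | $\{a\}$ | $N$ |
| $\frac12(u_\pm+b(j))$ | $\{u_\pm,b(j)\}$ | $2(N-2)$ |
| $m_j$ | $\{b(j),b(j+1)\}$ | $N-3$ |
| $\lambda_0u_\pm+(1-\lambda_0)m_j$ | $\{u_\pm,b(j),b(j+1)\}$ | $2(N-3)$ |

All $6N-13$ points are regular; in the last row, the Gram determinant is $9-(4-\gamma)^2>0$. Perturb $A$ as in Proposition 2.5(ii), and apply Theorem 4.5. ■

## 5 Many points when there are three positive squares

We first build a polyhedral convex function with few pieces and many suitable vertices. We then rescale it so that it becomes the Fitzpatrick function of a monotone set.

The polyhedron used in the first step is a deformed product of polygons [1] with many vertices that project onto a parabola. Polyhedra with this property were constructed by Bach, Disser, Huiberts and Mosis [2], and the use of repeated folding to save inequalities goes back to Ben-Tal and Nemirovski [4]. We need a particular normalization and explicit multipliers, so we give the construction in full.

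**Proposition 5.1** *Let $r\ge2$, $m\ge1$ and $N\ge r(m+1)$ be integers. There are vectors $v_1,\dots,v_N\in\mathbb R^{2r-1}$, numbers $\alpha_1,\dots,\alpha_N$, and a set $W\subset\mathbb R^{2r-1}$ of $m^r$ points with the following properties.*

(i) *The first coordinate of each $v_\nu$ is $\pm1$, and the third coordinates of the $v_\nu$ are pairwise distinct.*

(ii) *For each $w\in W$, the set $I(w)$ of indices maximizing $\langle v_\nu|w\rangle+\alpha_\nu$ has exactly $2r$ elements, and*
$$(0,w_2,0,\dots,0)\in\operatorname{int}\operatorname{conv}\{v_\nu\mid\nu\in I(w)\}.\tag{5.1}$$

*Proof.* Use variables $s_1,y_1,\dots,s_r,y_r$ and constants $s_0=\frac12$, $y_0=\frac14$. Put $\delta_i=m^{i-1}$, and let $\bar\jmath\in\{0,1\}$ be the parity of $j$. For $1\le i\le r$ and $0\le j\le m$, define the affine function
$$\ell_{i,j}=\big(y_i-2j\delta_is_i+j^2\delta_i^2\big)-\big(y_{i-1}-2\bar\jmath\,\delta_is_{i-1}+\bar\jmath^{\,2}\delta_i^2\big).\tag{5.2}$$

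For each $\sigma\in\{\frac12,\frac32,\dots,m^r-\frac12\}$, define a point $P_\sigma\in\mathbb R^{2r}$ by
$$s_r=\sigma,\qquad s_{i-1}=\operatorname{dist}(s_i,2\delta_i\mathbb Z),\qquad y_i=s_i^2.$$
By downward induction, $s_i\in(\frac12+\mathbb Z)\cap\,]0,m^i[$. In particular, the recursion ends with $s_0=\frac12$, in agreement with our constant.

At $P_\sigma$ we have
$$\ell_{i,j}=(s_i-j\delta_i)^2-(s_{i-1}-\bar\jmath\,\delta_i)^2.$$
Fix $i$, and let $l\in\{0,\dots,m-1\}$ satisfy $l\delta_i<s_i<(l+1)\delta_i$. The map $\operatorname{dist}(\cdot,2\delta_i\mathbb Z)$ sends $j\delta_i$ to $\bar\jmath\,\delta_i$, and it is an affine isometry from $[l\delta_i,(l+1)\delta_i]$ onto $[0,\delta_i]$. Hence $\ell_{i,j}(P_\sigma)=0$ for $j\in\{l,l+1\}$. For every other $j$,
$$|s_i-j\delta_i|>\delta_i>|s_{i-1}-\bar\jmath\,\delta_i|,$$
so $\ell_{i,j}(P_\sigma)>0$.

Thus exactly $2r$ of the functions (5.2) vanish at $P_\sigma$. Their differentials are linearly independent: their matrix is block triangular, and its $i$th diagonal block has rows $(-2l\delta_i,1)$ and $(-2(l+1)\delta_i,1)$.

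For $j\in\{l,l+1\}$, let $\theta_{i,j}>0$ be the weights with $\sum_j\theta_{i,j}=1$ and $\sum_j\theta_{i,j}\,j\delta_i=s_i$. The affine isometry above gives $\sum_j\theta_{i,j}\,\bar\jmath\,\delta_i=s_{i-1}$. Therefore
$$\sum_j\theta_{i,j}\,d\ell_{i,j}=(dy_i-2s_i\,ds_i)-(dy_{i-1}-2s_{i-1}\,ds_{i-1}),$$
where $dy_0=ds_0=0$. Summing over $i$, we obtain
$$\sum_{i,j}\theta_{i,j}\,d\ell_{i,j}=dy_r-2\sigma\,ds_r.\tag{5.3}$$

Now pass to linear coordinates $(\eta,w)\in\mathbb R\times\mathbb R^{2r-1}$. Put
$$\eta=\tfrac12y_r,\qquad w_1=y_{r-1}-\tfrac12y_r,\qquad w_2=s_r,$$
and let $w_3,\dots,w_{2r-1}$ be $s_1,\dots,s_{r-1}$ followed by $y_i-\frac i{r-1}y_{r-1}$ for $1\le i\le r-2$. Then $y_r-y_{r-1}=\eta-w_1$ and $y_{r-1}=\eta+w_1$. So each function $\ell_{r,j}$, and each function $(r-1)\ell_{i,j}$ with $i<r$, takes the form
$$\eta-\langle v_\nu|w\rangle-\alpha_\nu,$$
where the first coordinate of $v_\nu$ is $\pm1$. This defines $r(m+1)$ pairs $(v_\nu,\alpha_\nu)$.

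Let $W$ consist of the $w$-parts of the points $P_\sigma$. These are distinct because $w_2=\sigma$. The indices in $I(w)$ are those of the $2r$ functions vanishing at $P_\sigma$, and the corresponding $v_\nu$ are affinely independent. The right side of (5.3) equals $2(d\eta-\sigma\,dw_2)$. Hence (5.3) expresses $(0,\sigma,0,\dots,0)$ as a convex combination of these $v_\nu$ with positive weights. This proves (ii).

To reach $N$ pairs, add copies of $(v_1,\alpha_1-1)$. They never attain the maximum.

Finally, each $w\in W$ is the solution of the nonsingular linear system that equates the $2r$ affine functions indexed by $I(w)$. If the $v_\nu$ are perturbed slightly, this solution moves continuously, its set of maximizing indices is unchanged, and (5.1) persists. A small perturbation of the third coordinates therefore gives (i). ■

In the next proof the three positive squares have separate roles. The first encodes the constants $\alpha_\nu$, the second supplies the point in (5.1), and the third makes the set monotone.

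**Theorem 5.2** *Let $k\ge3$, $r=\lceil d/2\rceil$ and $N\ge2r$. There is a strictly monotone set $A\subset Z$ with $N$ points such that $G_{F_A}$ is finite and has at least $(\lfloor N/r\rfloor-1)^r$ points.*

*Proof.* Apply Proposition 5.1 with $m=\lfloor N/r\rfloor-1$. Since $3\le2r-1\le d$, we may identify $\mathbb R^{2r-1}$ with the span $Z_0$ of the first $2r-1$ coordinate vectors of $Z$. On $Z_0$ we have $B(z,z')=\langle z|Jz'\rangle$, where $J$ is diagonal with entries $\pm1$, the first three being $+1$.

For small $\varepsilon>0$, set
$$D=\operatorname{diag}(1,\varepsilon^3,\varepsilon,\varepsilon^2,\dots,\varepsilon^2).$$
Obtain $v_\nu^\varepsilon$ from $v_\nu$ by multiplying its first coordinate by the number $\tau_\nu>0$ for which $a_\nu=Dv_\nu^\varepsilon$ satisfies
$$p(a_\nu)=1-2\varepsilon^6\alpha_\nu.\tag{5.4}$$
The other coordinates contribute $O(\varepsilon^2)$ to $p(a_\nu)$. So $\tau_\nu$ exists and equals $1+O(\varepsilon^2)$. Let $A=\{a_1,\dots,a_N\}$.

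*Monotonicity.* Let $\nu\ne\nu'$. If $v_\nu$ and $v_{\nu'}$ have opposite first coordinates, then $p(a_\nu-a_{\nu'})\to4$ as $\varepsilon\to0$. Otherwise
$$p(a_\nu-a_{\nu'})=\varepsilon^2(v_{\nu,3}-v_{\nu',3})^2+O(\varepsilon^4).$$
By Proposition 5.1(i), $A$ has $N$ points and is strictly monotone for small $\varepsilon$.

*Regular points.* Let $w\in W$. As in the last paragraph of the preceding proof, there are points $w^\varepsilon\to w$ at which $\langle v_\nu^\varepsilon|w^\varepsilon\rangle+\alpha_\nu$ is maximal exactly for $\nu\in I(w)$. Put $z=\varepsilon^6JD^{-1}w^\varepsilon$. By (5.4),
$$2B(z,a_\nu)-p(a_\nu)=2\varepsilon^6\big(\langle v_\nu^\varepsilon|w^\varepsilon\rangle+\alpha_\nu\big)-1.$$
Hence $\mathcal A(z)=\{a_\nu\mid\nu\in I(w)\}$. Moreover,
$$D^{-1}z=\operatorname{diag}(\varepsilon^6,1,\varepsilon^4,\pm\varepsilon^2,\dots,\pm\varepsilon^2)\,w^\varepsilon\longrightarrow(0,w_2,0,\dots,0).$$
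By (5.1), for small $\varepsilon$ the point $D^{-1}z$ is interior to the simplex with vertices $v_\nu^\varepsilon$, $\nu\in I(w)$. Applying $D$, we see that $z$ is interior, relative to $Z_0$, to the simplex with vertex set $\mathcal A(z)$. The edges of this simplex at any one vertex form a basis of $Z_0$, and $B$ is nondegenerate on $Z_0$. So $z$ is a regular point of $G_{F_A}$.

For small $\varepsilon$, the $m^r$ points obtained in this way are distinct. Proposition 2.5(ii) completes the proof. ■

We now return to $Z=X\times X^*$ and answer the question of Section 1.

**Corollary 5.3** *The formulas (1.3) and the bounds (1.4) hold. They also hold if $g_n(N)$ is replaced by the largest number of points of $G_{F_A}$ among monotone $N$-point sets $A$ for which $G_{F_A}$ is finite.*

*Proof.* Here $k=n$ and $d=2n$. For $n=1$, use Theorem 4.3. For $n=2$, use Theorem 4.5 and Example 4.6. For $n\ge3$, use Theorems 3.2 and 5.2 with $r=n$. ■

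The lower bound is already reached by subsets of very well behaved subdifferentials. This contrasts with the linear case in Remark 3.3.

**Corollary 5.4** *Let $n\ge3$, $N\ge2n$ and $0<\delta<1$. There are a convex $C^\infty$ function $f\colon X\to\mathbb R$ with $\sup_X\|\nabla^2f-\operatorname{Id}\|\le\delta$, and a set $A$ of $N$ points in the graph of $\nabla f$, such that $G_{F_A}$ is finite and has at least $(\lfloor N/n\rfloor-1)^n$ points.*

*Proof.* Take $A$ from the proof of Theorem 5.2, keeping the final perturbation smaller than $\varepsilon^2$. Write its points as $(x_\nu,x_\nu^*)$. The coordinates of $\frac12(x_\nu-x_\nu^*)$ come after the third, so $x_\nu^*-x_\nu=O(\varepsilon^2)$. The third coordinates show that $\|x_\nu-x_{\nu'}\|\ge\kappa\varepsilon$ for $\nu\ne\nu'$ and small $\varepsilon$, where $\kappa>0$ does not depend on $\varepsilon$.

Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in the open ball of radius $\kappa/2$. Put
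$$f(x)=\tfrac12\|x\|^2+\sum_\nu\chi\Big(\frac{x-x_\nu}\varepsilon\Big)\langle x-x_\nu|x_\nu^*-x_\nu\rangle.$$
The summands have disjoint supports, so $\nabla f(x_\nu)=x_\nu^*$. Their Hessians are uniformly $O(\varepsilon)$. For small $\varepsilon$, the Hessian bound holds, and hence $f$ is convex. ■

The constants in (1.4) do not match, which leaves the following question.

**Open Problem 5.5** For fixed $n\ge3$, does $g_n(N)/N^n$ converge as $N\to\infty$, and to what limit?

## References

[1] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics*, vol. 223, pp. 57–90, 1999.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, "An unconditional lower bound for the active-set method in convex quadratic maximization," preprint, 2025.

[3] H. H. Bauschke, D. A. McLaren, and H. S. Sendov, "Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick," *Journal of Convex Analysis*, vol. 13, pp. 499–523, 2006.

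[4] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, pp. 193–205, 2001.

[5] R. Diestel, *Graph Theory*, fifth edition, Springer, 2017.

[6] H. Edelsbrunner and J. Pach, "Maximum Betti numbers of Čech complexes," *Proceedings of the 40th International Symposium on Computational Geometry*, 2024.

[7] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[8] Y. García Ramos, J. E. Martínez-Legaz, and S. Simons, "New results on q-positivity," arXiv:1111.6094, 2011.

[9] D. Kramkov and M. Sîrbu, "Singularities of Fitzpatrick and convex functions," arXiv:2212.09954, 2022.

[10] D. W. Matula and R. R. Sokal, "Properties of Gabriel graphs relevant to geographic variation research and the clustering of points in the plane," *Geographical Analysis*, vol. 12, pp. 205–222, 1980.

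[11] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[12] G. M. Ziegler, *Lectures on Polytopes*, Springer, 1995.
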